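# Lengths One and Two Determine Almost Every Transformer with a Large Enough Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must training contexts be for a transformer's next token distributions to be fixed at every length? Zsámboki et al. showed that lengths one and two can be enough for a single constant-attention layer on one task. We prove that they are enough for almost every teacher, at any depth that the vocabulary can support. Our models are causal, bias-free transformers with at least two heads, SwiGLU layers, RMSNorm in pre-norm or post-norm position, and rotary or no positional encoding. Let there be $L$ layers, embedding dimension $d\ge3$, head dimension $k$ and feedforward width $m\ge d$. Suppose the vocabulary size satisfies $v\ge31+\max\{3d,\,3k^2/2,\,12\sqrt{Lm}\}$. Then, for almost every teacher, every student of the same architecture that matches it on one- and two-token contexts matches it on all contexts. The condition holds for all four original LLaMA architectures. Its dependence on $Lm$ is optimal up to a constant factor: if $v>d$ and $v(v+1)<Lm$, the conclusion fails for almost every teacher. Under the sufficient condition, the error of a student with bounded weights is, at every length, at most a fixed multiple of its error on short contexts. This multiple depends on the teacher and is not explicit.

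## 1. Introduction

Language models are often run on contexts far longer than most of their training examples. To rely on them there, we need to know how much of their behavior on long contexts is settled by their behavior on short ones.

In the worst case, very little is settled. For language recognition, no computable training length guarantees generalization, already with two layers (Yang et al., 2026).

Zsámboki et al. (2025) suggest a different criterion: the model should reproduce the whole next token distribution. They study the Set Complement Task, whose target is uniform on the tokens not yet seen. They prove that a single layer with constant attention that is correct at lengths one and two, and satisfies a balance condition, stays correct at each admissible length $s$, with a guaranteed logit margin of order $1/s$. We ask whether the sufficiency of lengths one and two is peculiar to that model and task.

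Theorem 4.2 shows that it is typical. Let the target be the next token distribution of a deep transformer, as defined in Section 3, and let the vocabulary be large enough. For almost every such teacher, any student of the same architecture that fits the one- and two-token contexts is a reparametrization of the teacher. The student's weights are arbitrary, including its embedding and unembedding. For bounded students the statement is stable, with no deterioration as the length grows.

The theorem also locates where this stops being true. Once the vocabulary size $v$ exceeds a bound that depends only on the embedding and head dimensions, length two suffices for up to about $v^2/144$ feedforward neurons in total. It fails beyond $v^2+v$ neurons. The LLaMA architectures with 7 to 65 billion parameters are on the good side of this threshold.

Subsection 4.3 explains the two ideas behind the proof. Subsection 4.4 draws the consequence for training on sampled one-hot targets. Our results concern the information contained in short contexts, and we make no claim that gradient descent extracts it. The complete proof of the theorem is in Appendix A.

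## 2. Related Work

*Length Generalization* guarantees usually restrict the model or require long training inputs. Ahuja & Mansouri (2024) obtain generalization from short sequences for classes of limited capacity, and from sufficiently long sequences for general classes. Huang et al. (2025) prove generalization in the limit for an idealized learner. Quantitative bounds are given by Chen et al. (2025) and Izzo et al. (2025) for one and two layers, and by M. Henry et al. (2026) for multi-layer models. Yang et al. (2026) prove the uncomputability result above, and an exponential bound at fixed precision. We exclude a null set of teachers and compare real-valued outputs, and in return we get length two. Huber et al. (2026) report experiments in which long-context ability is distilled using short data.

*Identifiability* asks whether the function computed by a network determines its weights. The analytic study of this question for deep networks goes back to Fefferman (1994). N. Henry et al. (2025) treat deep unnormalized attention, and Konda (2026) treats LLaMA-style decoders. Recent extraction methods recover weights from chosen post-embedding inputs (arXiv:2612.10685) or from token inputs (arXiv:2612.30743). We do not claim identifiability from the whole function, or the list of symmetries, as new. Our contribution is that the finite table of two-token predictions is already enough, down to a vocabulary size of the optimal order in $Lm$, for both placements of the norm. We know of no earlier result of this kind.

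*Tools.* We use the theorem of Ax (1971) on the algebraic independence of exponentials. Treating gates as separate from weights appears as a modeling device in Fiat et al. (2019). Passing from local to global uniqueness with the help of spare data has a parallel in tensor decomposition (Casarotti & Mella, 2023). The linear relation between the final states of two matching models is standard (Roeder et al., 2021). Length-independent Lipschitz bounds in the parameters appear, for example, in Köver et al. (2026).

## 3. Preliminaries

### 3.1 Matching a Teacher on Short Contexts

The *vocabulary* is $\mathbb V=\{1,\dots,v\}$. A *context* $\mathbf t$ is a nonempty finite sequence of tokens. It is *short* if it consists of one token or of two distinct tokens. A model with parameter vector $\theta$ assigns to $\mathbf t$ a next token distribution $p_\theta(\mathbf t)$. We compare a *teacher* $\theta$ and a *student* $\theta'$ of the same architecture by
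$$\mathrm{TVD}(\mathbf t;\theta,\theta')=\tfrac12\|p_\theta(\mathbf t)-p_{\theta'}(\mathbf t)\|_1 .$$
Arithmetic is exact, and "almost every" refers to Lebesgue measure on the parameters.

### 3.2 Pre-Norm and Post-Norm Transformers

Throughout, there are $H\ge2$ heads of dimension $k$, the embedding dimension is $d=Hk\ge3$, and the feedforward width is $m\ge d$. There are $L\ge1$ layers, hence $J=2L$ *sublayers*. Fix $\epsilon>0$ and an orthogonal matrix $R\in\mathbb R^{k\times k}$. A block rotation $R$ gives RoPE, and $R=I$ gives no positional encoding. Put
$$N(y)=y/\sqrt{\epsilon+|y|^2},\qquad \sigma(x)=1/(1+e^{-x}).$$

A position holding token $t$ starts from the *embedding* $y_0=E_t\in\mathbb R^d$ and computes
$$y_j=z_j+r_j,\qquad u_j=N(y_j)\qquad(1\le j\le J).$$
We call $u_j$ the *state*. The two placements of the norm are as follows.

- **Pre-norm:** $u_0=N(y_0)$ and $z_j=y_{j-1}$.
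- **Post-norm:** $u_0=y_0$ and $z_j=\Gamma_ju_{j-1}$. Here $\Gamma_1=I$, and $\Gamma_2,\dots,\Gamma_J$ are trainable diagonal matrices.

Each sublayer has its own weights, whose index $j$ we suppress. For odd $j$, it is an *attention sublayer*. Write $u^i$ for the state $u_{j-1}$ at position $i$. The update at position $s$ is
$$r_j=\sum_{h=1}^H\sum_{i\le s}\operatorname{softmax}_i\big((K_hu^i)^TR^{s-i}Q_hu^s\big)\,D_hu^i,\qquad D_h=O_hV_h,$$
where $Q_h,K_h,V_h,O_h^T\in\mathbb R^{k\times d}$. We stack these into $d\times d$ matrices $Q,K,V,O$ and put $D=OV=\sum_hD_h$. For even $j$, it is a *feedforward sublayer*:
$$r_j=\sum_{l=1}^m\sigma(a_l\cdot u)\,(a_l\cdot u)(b_l\cdot u)\,c_l,\qquad u=u_{j-1},\quad a_l,b_l,c_l\in\mathbb R^d.$$
Finally, $p_\theta(\mathbf t)=\operatorname{softmax}(Uu_J,0)$, with $u_J$ taken at the last position and $U\in\mathbb R^{(v-1)\times d}$.

This is the usual architecture, with the last logit shifted to zero and with constant factors and norm gains absorbed into adjacent matrices. In post-norm, the gains remain on the skip connections as the $\Gamma_j$. The absorbing map is a submersion almost everywhere, so statements about almost every $\theta$ also hold in the usual parametrization.

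### 3.3 Gates

On a two-token context, let $e_j$ denote the state at the first position, and let $u_j,y_j,z_j$ refer to the second. With $e=e_{j-1}$ and $u=u_{j-1}$, both kinds of sublayer have the form
$$y_j=\alpha+\sum_\nu g_\nu\beta_\nu,\qquad g_\nu=\sigma(f_\nu).\tag{1}$$
For attention,
$$\alpha=z_j+Du,\qquad \beta_h=D_h(e-u),\qquad f_h=e^TK_h^TRQ_hu-u^TK_h^TQ_hu .$$
For a feedforward sublayer,
$$\alpha=z_j,\qquad\beta_l=(a_l\cdot u)(b_l\cdot u)c_l,\qquad f_l=a_l\cdot u .$$
We call the $g_\nu$ the *gates* of sublayer $j$, and the $f_\nu$ its *exponents*.

## 4. Theoretical Analysis

### 4.1 Students That No Context Can Distinguish

**Example 4.1.** Choose orthogonal matrices $G_0,\dots,G_J$. In pre-norm, they must all be equal. In post-norm, we require that $G_0=G_1$ and that each $\Gamma_j'=G_j\Gamma_jG_{j-1}^T$ is diagonal. Put $E_t'=G_0E_t$ and $U'=UG_J^T$. In sublayer $j$, put
$$Q_h'=M_hQ_hG_{j-1}^T,\quad K_h'=M_h^{-T}K_hG_{j-1}^T,\quad V_h'=P_hV_hG_{j-1}^T,\quad O_h'=G_jO_hP_h^{-1},$$
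$$a_l'=G_{j-1}a_l,\qquad b_l'=\lambda_lG_{j-1}b_l,\qquad c_l'=\lambda_l^{-1}G_jc_l,$$
where $M_h,P_h$ are invertible, $M_hR=RM_h$ and $\lambda_l\ne0$. Then permute the heads or neurons of each sublayer. By induction, $u_j'=G_ju_j$ at every position of every context. Hence $p_{\theta'}=p_\theta$.

We call such a $\theta'$ *equivalent* to $\theta$. The transformations without permutations, and with all $G_j=I$ in post-norm, form a Lie group $\mathcal G$ acting on the parameters.

### 4.2 Length Generalization from Lengths One and Two

**Theorem 4.2.** *Fix a pre-norm or post-norm architecture as in Subsection 3.2, with $v>d$. The following statements hold for almost every teacher $\theta$.*

*(a) Suppose that*
$$v\ \ge\ 31+\max\{3d,\ \tfrac32k^2,\ 12\sqrt{Lm}\}.\tag{2}$$
*Then every student that has the same next token distributions as $\theta$ on the short contexts is equivalent to $\theta$. In particular, it agrees with $\theta$ on all contexts.*

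*(b) Suppose (2), and let $\Theta$ be a compact set of students. Then there is a constant $C=C(\theta,\Theta)$ such that for all $\theta'\in\Theta$,*
$$\sup_{\text{all }\mathbf t}\mathrm{TVD}(\mathbf t;\theta,\theta')\le C\max_{\text{short }\mathbf t}\mathrm{TVD}(\mathbf t;\theta,\theta').$$

*(c) Suppose instead that $v(v+1)<Lm$. Then every neighborhood of $\theta$ contains a student that agrees with $\theta$ on all contexts of length at most two, but not on all contexts.*

The proof is given in Appendix A.

Length one is not enough in (a), since queries and keys have no effect on a single token.

The four original LLaMA models (Touvron et al., 2023) have the pre-norm architecture above, with $v=32\,000$ and $k=128$. The largest has $d=8192$, $L=80$ and $m=22\,016$. For all four, the right side of (2) is $24\,607$. So the theorem applies to almost every choice of weights for these architectures. It does not certify any particular checkpoint.

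### 4.3 Gates Can Be Programmed

The first half of the proof is local. It shows that the Jacobian of the short-context predictions vanishes only in the directions of $\mathcal G$. The difficulty is that there are only $v$ embeddings, and we cannot choose the inputs of the deeper layers.

We prove that the gates of all short two-token contexts are algebraically independent functions of $\theta$. For a lower bound on the generic rank, we may therefore replace them with any numbers we like, separately for each context. Each context becomes an experiment in which chosen neurons and heads are switched on. Most of our experiments determine about $d$ parameters at once, which is why a number of contexts of order $Lm$ can account for a number of weights of order $Lmd$.

The second half is global. We set two tokens aside. By the local result, the other tokens hold the student's weights fixed, up to $\mathcal G$, while the two spare embeddings vary. Agreement on a finite table thus becomes an identity between analytic functions on an open set. We solve this identity one sublayer at a time by comparing poles.

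### 4.4 Training on One-Hot Sampled Targets

**Corollary 4.3.** *Suppose (2). Let $\theta$ be a teacher for which Theorem 4.2 holds, and let $\Theta\ni\theta$ be compact. Draw $n$ independent contexts from a distribution $\pi$ that charges every short context and no other. Draw one next token for each from $p_\theta$. If $\hat\theta$ minimizes the negative log likelihood over $\Theta$, then*
$$\mathbb E\sup_{\text{all }\mathbf t}\mathrm{TVD}(\mathbf t;\theta,\hat\theta)\le\frac{C(\theta,\Theta)}{\min\pi}\sqrt{\frac{2v^3}{n}} .$$

*Proof.* Let $P_\theta$ be the joint law of context and next token. It has $v^3$ atoms. Let $\hat P$ be the empirical law. Then $\mathrm{KL}(\hat P\|P_{\hat\theta})\le\mathrm{KL}(\hat P\|P_\theta)\le\chi^2$, where $\chi^2=\chi^2(\hat P\|P_\theta)$ has expectation at most $v^3/n$. Pinsker's inequality and the triangle inequality give $\sum_{\mathbf t}\pi(\mathbf t)\mathrm{TVD}(\mathbf t;\theta,\hat\theta)\le\sqrt{2\chi^2}$. Now apply Theorem 4.2(b) and Jensen's inequality. ∎

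## 5. Conclusion

Under condition (2), the predictions of almost every pre-norm or post-norm transformer on one and two tokens determine its predictions at all lengths, within its architecture. The vocabulary needed grows like the square root of the number of neurons, and no slower growth is possible.

The theorem does not cover larger students, exceptional teachers, or targets outside the model class. The exact Set Complement target is one of the latter, since it has zero probabilities. The theorem also does not prevent attention dispersion, because a matching student disperses exactly as its teacher does. The constant $C$ comes from a compactness argument and may be very large. Estimating it for each placement of the norm is a natural next question.

## A. Proof of Theorem 4.2

We use two published theorems.

**Ax (1971).** If holomorphic germs $f_1,\dots,f_r$ are $\mathbb Q$-linearly independent modulo constants, then $\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ is at least $r$ plus the rank of their Jacobian.

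**Sard's theorem** (Federer, 1969, 3.4.3). For $r\ge1$, a smooth map sends the set where its rank is less than $r$ to a set of $r$-dimensional Hausdorff measure zero.

### A.1 Generic Parameters

We call $\theta$ *generic* if the following hold in every sublayer and on every context of two distinct tokens.

- **(G1)** $U$ is injective, $Q,V,O$ are invertible, and the $2k$ rows of $Q_h$ and $K_h$ are independent. Any $d$ vectors from one of the families $(a_l)$, $(b_l)$, $(c_l)$, $(E_t)$ are independent, and so are the final states of any $d$ one-token contexts. In post-norm, $\Gamma_j$ is invertible, and so is $\Gamma_j+D$ for odd $j$.
- **(G2)** The map from the two embeddings to $(e_j,u_j)$ has invertible Jacobian.
- **(G3)** In sublayer 1, the matrices $K_h^TRQ_h$ and their transposes are $2H$ matrices that are independent over $\mathbb Q$. For $j\ge2$, each nontrivial integer combination of the exponents of sublayer $j$ has a nonzero partial derivative with respect to some gate of sublayer $j-1$.
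- **(G4)** In a feedforward sublayer, $\sum_{l\in\mathcal I}\beta_l\ne0$ for every nonempty set $\mathcal I$.

These conditions ask that countably many analytic functions of $\theta$ be nonzero. None of these functions vanishes identically. This is clear for (G4), for the conditions in (G1) on the parameters themselves, and for the first part of (G3). For (G2) and the condition on final states, take $O=0$, $c_l=0$ and $\Gamma_j=I$. The states are then iterates of $N$ applied to the embeddings.

For the second part of (G3), let $f$ be the combination. Its derivatives are $\nabla_uf\cdot\nabla N(y_{j-1})\beta_\nu$, where $\beta_\nu$ belongs to sublayer $j-1$. For even $j$, the gradient is a nontrivial combination of the free vectors $a_l$, and $\beta_\nu\not\equiv0$. For odd $j$, the $\beta_\nu$ generically span $\mathbb R^d$, and $f$ has a nonzero bilinear term in $(e,u)$.

Hence almost every $\theta$ is generic.

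### A.2 The Gates Are Algebraically Independent

We work in the fraction field of the holomorphic germs at a point of $\mathbb C^d\times\mathbb C^d$, with variables $(x_1,x_2)$. Let $\mathbb B$ be the subfield generated by the germs that depend on $x_1$ alone or on $x_2$ alone. Let $S_0$ be the space of sums $f(x_1)+\tilde f(x_2)$ of holomorphic germs. Both $S_0$ and $\exp S_0$ lie in $\mathbb B$.

**Lemma A.1.** *If holomorphic germs $f_1,\dots,f_r$ are $\mathbb Q$-independent modulo $S_0$, then the $f_i$ and $e^{f_i}$ together have transcendence degree at least $r$ over $\mathbb B$.*

*Proof.* Let $r'$ be this degree. It is also the degree over a subfield generated by finitely many germs, say $c$ of them, each depending on $x_1$ alone or on $x_2$ alone.

Take $n$ copies $x_1^i$ of $x_1$ and $n$ copies $x_2^{i'}$ of $x_2$. The $rn^2$ germs $f_l(x_1^i,x_2^{i'})$ are $\mathbb Q$-independent modulo constants. Indeed, in a relation, freeze all variables except $x_1^i$ and $x_2^{i'}$. The terms with other index pairs then lie in $S_0$, so the coefficients with index pair $(i,i')$ vanish.

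The $c$ germs have $cn$ copies in total. Ax's theorem therefore gives $rn^2\le r'n^2+cn$. Let $n\to\infty$. ∎

A *run* is the two-token computation of a generic model on the input vectors $\phi_1(x_1)$ and $\phi_2(x_2)$, in either order. Here the $\phi_i$ are real analytic local diffeomorphisms that take the base point to the embeddings of two distinct tokens of that model.

Fix two runs. Let $S_j$ be the sum of $S_0$ and the rational span of the exponents of both runs in sublayers $1,\dots,j$. Let $\mathbb K_j$ be the relative algebraic closure of $\mathbb B(\exp S_j)$. By induction on (1), the quantities $\alpha,\beta_\nu,f_\nu$ of sublayer $j$ have entries in $\mathbb K_{j-1}$. In particular, $S_j\subset\mathbb K_{j-1}$.

**Lemma A.2.** *(a) Elements of $S_j$ that are $\mathbb Q$-independent modulo $S_{j-1}$ have exponentials that are algebraically independent over $\mathbb K_{j-1}$.*

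*(b) In either run, the exponents of sublayer $j$ are $\mathbb Q$-independent modulo $S_{j-1}$. Hence its gates are algebraically independent over $\mathbb K_{j-1}$.*

*(c) If the runs are those of one model on $(x_1,x_2)$ and on $(x_2,x_1)$, then (b) holds for the two runs taken together.*

*Proof.* (a) Choose a basis of $S_j/S_0$ that contains the given elements and a basis of each $S_i/S_0$ with $i<j$. Since $S_j\subset\mathbb K_{j-1}$, the basis elements are algebraic over the field generated by $\mathbb B$ and their exponentials. By Lemma A.1, these exponentials are independent over $\mathbb B$. The field $\mathbb K_{j-1}$ is algebraic over the field generated by $\mathbb B$ and those that come from $S_{j-1}$. This gives (a).

(b), (c) We use induction on $j$. For $j=1$, take the initial states of the two tokens as coordinates. Elements of $S_0$ have zero mixed second derivative. By (G3), a nontrivial integer combination of the exponents does not.

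Let $j\ge2$, and suppose that a nontrivial integer combination $f$ lies in $S_{j-1}\subset\mathbb K_{j-2}$. The gates of sublayer $j-1$ are independent over $\mathbb K_{j-2}$. The partial derivative with respect to one of them is thus a derivation that kills $\mathbb K_{j-2}$, and it extends to algebraic extensions. So it kills $f$. In case (c), it also kills the exponents of sublayer $j$ of the other run. This contradicts (G3). ∎

### A.3 Local Uniqueness

Write $\delta$ for the first variation with respect to the parameters.

**Lemma A.3.** *Suppose (2), and remove two tokens from the vocabulary. Consider the linear system*
$$\delta u_J=Xu_J\quad\text{at the last position of every remaining short context}.\tag{3}$$
*Its unknowns are $X\in\mathbb R^{d\times d}$ and the variations of the sublayer weights and the remaining embeddings. For almost every $\theta$, every solution is trivial. That is, it is tangent to the $\mathcal G$-orbit, with $X$ the variation of $G_J$.*

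*Proof.* By (G1), the trivial solutions form a space of dimension $\dim\mathcal G$. Minors are analytic in $\theta$. So it suffices to show that the generic nullity of (3) is at most $\dim\mathcal G$.

**Step 1: We may choose the gates.** Let $\mathcal R$ be the ring of functions generated by $\theta$ and the feedforward gates of one-token contexts. We claim that the gates of all short two-token contexts are algebraically independent over $\mathcal R$.

Take a polynomial relation and a pair $\{t,t'\}$. Collect terms by monomials in the gates of $(t,t')$ and $(t',t)$. Freeze all parameters other than $x_1=E_t$ and $x_2=E_{t'}$ at a generic point. Every other gate depends on at most one of $x_1,x_2$, so the coefficients lie in $\mathbb B$. They vanish by Lemma A.2(c). Repeating this for each pair proves the claim.

Now form the *programmed system*. In (1), replace the gates of each two-token context by free real numbers $g_\nu$, and linearize using the rule $\delta g_\nu=g_\nu(1-g_\nu)\delta f_\nu$. Substituting the true gates gives back (3).

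A minor of the programmed system is real analytic in $(\theta,g)$ and algebraic over $\mathcal R[g]$. If it is not identically zero, it satisfies a polynomial equation whose constant coefficient is a nonzero element of $\mathcal R[g]$. By the claim, that coefficient stays nonzero when the true gates are substituted. Hence so does the minor.

It is therefore enough to find one $\theta$ and one choice of gates for which the programmed system has only trivial solutions. Note that trivial solutions satisfy the programmed system for any gates.

**Step 2: Setup.** Let $q=\lfloor(v-2)/3\rfloor$. By (2),
$$q\ge9+\max\{d,\ k^2/2,\ 4\sqrt{Lm}\}.\tag{4}$$
Choose disjoint sets $T_1,T_2$ of $q$ tokens each, and call their elements *live*. Give the other tokens, of which there are at least $q$, the embedding $0$. We write $o$ for any of these. Thus, for a live token $t$, we have at least $q$ copies of each of the contexts $(o,t)$ and $(t,o)$, with separate gates. Write $u_j(t)$ for the states of the one-token context $(t)$. Then $u_j(o)=0$.

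Take $O$ and the $c_l$ small and the $\Gamma_j$ close to $I$. Every sublayer then has an invertible Jacobian along the one-token computations. It also has an invertible Jacobian at every input when its gates are zero, since $\|\nabla N\|\le\epsilon^{-1/2}$.

Subject to this, choose the weights and live embeddings in general position. We mark by (gp) the finitely many nonvanishing conditions that this provides. They can be met because the weights are free and, for fixed weights and $j$, the live states $u_j(t)$ range independently over open sets.

The *default gates* of a context $(t',t)$ are $0$ in attention sublayers, and those of $(t)$ in feedforward sublayers. With these gates, its states and their variations equal those of $(t)$. A *probe* of sublayer $j$ is a context with default gates below $j$, chosen gates at $j$, and zero gates above $j$.

Fix a solution. Put $X_J=X$. In pre-norm, put $X_j=X$ for all $j$. In post-norm, put $X_{j-1}=\Gamma_j^{-1}(X_j\Gamma_j-\delta\Gamma_j)$. Define
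$$\eta_j=\delta u_j-X_ju_j,\quad\zeta_j=\delta y_j-X_jy_j,\quad Z_j=\delta z_j-X_jz_j,\quad\mu_j(y)=y^TX_jy/\epsilon .$$
Since $\nabla N(y)^{-1}=\sqrt{\epsilon+|y|^2}\,(I+yy^T/\epsilon)$, we have
$$\eta_j=\nabla N(y_j)\big(\zeta_j-\mu_j(y_j)y_j\big).$$
Moreover, $Z_j=\Gamma_j\eta_{j-1}$ in post-norm and $Z_j=\zeta_{j-1}$ in pre-norm. So $Z_j=0$ is equivalent to $\eta_{j-1}=0$, provided in pre-norm that $X$ is skew. In sublayer $j$, put
$$\dot a_l=\delta a_l+X_{j-1}^Ta_l,\qquad\dot b_l=\delta b_l+X_{j-1}^Tb_l,\qquad\dot c_l=\delta c_l-X_jc_l,$$
$$\dot V=\delta V+VX_{j-1},\qquad\dot O=\delta O-X_jO,\qquad\dot D_h=\dot O_hV_h+O_h\dot V_h.$$

We say that sublayer $j$ is *cleared* if $\mu_j=0$ and all its $\dot D_h$, or all its $\dot a_l,\dot b_l,\dot c_l$, vanish. We clear the sublayers from the top down. Suppose those above $j$ are cleared. On a one-token context or a probe of sublayer $j$, the vector $\eta_J$ is then the image of $\eta_j$ under an invertible Jacobian. Since $\eta_J=0$, on these contexts
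$$\zeta_j=\mu_j(y_j)\,y_j.\tag{5}$$

In pre-norm, $\mu_J=0$ gives $\mu_j=0$ for all $j$. In post-norm, suppose $\mu_J=\mu_{J-1}=0$, so that $X_J$ and $X_{J-1}$ are skew. We have $X_J\Gamma_J-\Gamma_JX_{J-1}=\delta\Gamma_J$. The diagonal entries of $\Gamma_J$ have distinct squares (gp), so comparing transposed entries gives $X_J=X_{J-1}=0$. All lower $X_j$ are then diagonal. Thus a general quadratic form $\mu_j$ occurs only for $j=J$ and, in post-norm, for $j=J-1$.

**Step 3: Clearing a feedforward sublayer.** For a probe with live last token $t$, and $u=u_{j-1}(t)$, we have
$$\zeta_j=Z_j+\sum_lg_l(\delta\beta_l-X_j\beta_l)+\sum_lg_l(1-g_l)\,\delta f_l\,\beta_l .$$
The first token plays no role.

Let $g^0$ and $y^0$ be the gates and the value of $y_j$ on $(t)$. For $l\le l'\le d$, put $c=c_l+c_{l'}$. Choose $\gamma$ supported on $\{l,l'\}$ with $\sum_\nu\gamma_\nu\beta_\nu=c$, using that the $\beta_\nu$ are nonzero (gp). Use two probes with gates $g^0\pm\gamma$. The second difference of (5) gives
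$$\mu_j(c)\,y^0\in\operatorname{span}(c_l,c_{l'}).$$
As $d\ge3$, the vector $y^0$ is outside this span (gp). Hence $\mu_j(c)=0$.

For $j=J$, we do this for all $l\le l'\le d$ and get $\mu_J=0$. If $X_j$ is diagonal, the $d$ cases $l=l'$ suffice, because the entrywise squares of $c_1,\dots,c_d$ are independent (gp). Each pair of probes may use its own last token.

Now (5) reads $\zeta_j=0$. Split the neurons into $\lceil m/d\rceil$ groups of size at most $d$. For each group $\mathcal I$, choose $d$ live tokens, and use at most four probes for each token.

- With all gates $0$, we get $Z_j=0$, hence $\eta_{j-1}=0$.
- For each $l\in\mathcal I$, on a token of its own, set $g_l=1$ and the other gates to $0$. This shows that $\dot c_l$ is parallel to $c_l$. After subtracting a trivial solution that rescales $(b_l,c_l)$, we have $\dot c_l=0$.
- Set the gates in $\mathcal I$ to a common value $g\in\{1,2\}$ and the others to $0$. The $c_l$ with $l\in\mathcal I$ are independent (gp), so for each of them
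$$(\dot a_l\cdot u)(b_l\cdot u)+(a_l\cdot u)(\dot b_l\cdot u)+(1-g)(\dot a_l\cdot u)(a_l\cdot u)(b_l\cdot u)=0.$$

The two values of $g$ give $\dot a_l\cdot u=\dot b_l\cdot u=0$. The $d$ states $u$ form a basis (gp), so the sublayer is cleared.

**Step 4: Clearing an attention sublayer.** Abbreviate $u(t)=u_{j-1}(t)$, and write $\eta(t)$ and $Z(t)$ for $\eta_{j-1}$ and $Z_j$ on $(t)$. Put $\omega_h(t)=\dot D_hu(t)+D_h\eta(t)$.

On $(o)$, equation (5) reads $Z(o)+D\eta(o)=0$. The Jacobian of the sublayer is invertible, so $\eta(o)=Z(o)=0$. A probe $(t,o)$ therefore has $u=\delta u=0$, and so $\delta f_h=0$. For such a probe,
$$y_j=\sum_hg_hD_hu(t),\qquad\zeta_j=\sum_hg_h\omega_h(t).$$
Choose a set $A$ of $d$ live tokens. For each $t\in A$, use three probes $(t,o)$, with gates $g_h=1$, $g_h=2$ and $g_h=h$. The left side of (5) is linear in the gates and the right side is homogeneous cubic. So the first two probes give
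$$\sum_h\omega_h(t)=0,\qquad\mu_j(Du(t))=0.$$
If $X_j$ is diagonal, this gives $\mu_j=0$, since the entrywise squares of the $Du(t)$ are independent (gp).

In the remaining case, which is post-norm with $j=J-1$, take $A\subset T_1$. For $t\in A$ and $t'\in A\cup\{o\}$, put $y(t',t)=\Gamma_ju(t)+Du(t')$. For $t'\ne t$, use one probe $(t',t)$ with all gates $1$. This probe and the context $(t)$ give
$$\mu_j(y(t',t))\,y(t',t)=Z(t)=\mu_j(y(t,t))\,y(t,t).$$
The vectors $y(t',t)$ and $y(t,t)$ are independent (gp), so $\mu_j$ vanishes on both. It thus vanishes on $\Gamma_ju(t)$, on $Du(t')$ and on their sum, for all $t,t'\in A$. These two families are bases (gp), so polarization gives $\mu_j=0$.

In every case, (5) on $(t)$ now gives $Z(t)=0$ for $t\in A$, and so $\eta(t)=0$. Using the third probe as well, we get $\sum_h\dot D_h=\sum_hh\dot D_h=0$. With $\Lambda=\operatorname{diag}(I_k,2I_k,\dots,HI_k)$, this says
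$$\dot OV+O\dot V=0,\qquad\dot O\Lambda V+O\Lambda\dot V=0.$$
Hence $\dot VV^{-1}=-O^{-1}\dot O$ commutes with $\Lambda$ and is block diagonal. This is a variation of the matrices $P_h$ of Example 4.1, and the sublayer is cleared.

**Step 5: Queries and keys.** All sublayers are now cleared, so $\eta_0=0$ for every token. In pre-norm, $X$ is skew. In post-norm, all $X_j$ and $\delta\Gamma_j$ vanish. After subtracting a trivial solution, only the $\delta Q_h$ and $\delta K_h$ can be nonzero.

Split the layers into $\lceil L/k\rceil$ groups of at most $k$ layers. Each group has at most $d$ heads. To *test* a group on a context $(t',t)$, give its heads a small gate $g$ and leave all other gates at their defaults. Divide the resulting equation by $g$ and let $g\to0$. The limit is
$$\sum_{j,h}\delta f_{j,h}\,w_{j,h}=0,\qquad w_{j,h}=\frac{\partial u_J}{\partial y_j}\,O_hV_h\big(u_{j-1}(t')-u_{j-1}(t)\big),$$
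where the Jacobian is taken along $(t)$.

The $w_{j,h}$ are independent (gp). To see that this can be met, scale all matrices $O$ towards $0$. To first order, $w_{j,h}$ is then a fixed invertible matrix, times the free matrix $O_h$, times a fixed nonzero vector.

So the limit equation says that every head in the group satisfies
$$e^T\Delta_1u=u^T\Delta_0u,\qquad\Delta_i=\delta(K_h^TR^iQ_h),\quad e=u_{j-1}(t'),\quad u=u_{j-1}(t).\tag{6}$$

Choose $A_1\subset T_1$ with $d+1$ elements and $A_2\subset T_2$ with $k+1$ elements. Test the group on all contexts with one token from each set, in both orders. Subtract instances of (6) that have the same last token. By (gp), the form $e^T\Delta_1u$ vanishes whenever $u$ lies in a certain complement of $\ker Q_h$, and whenever $e$ lies in a certain complement of $\ker K_h$. By the product rule, it also vanishes on $\ker K_h\times\ker Q_h$. Hence $\Delta_1=0$.

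Applying $\Delta_1$ to $\ker Q_h$, and its transpose to $\ker K_h$, gives $\delta Q_h=MQ_h$ and $\delta K_h=M'K_h$, where $M'^TR+RM=0$.

Finally, test the group on $(o,t)$ for $k^2$ live tokens $t$. Then (6) gives $(K_hu)^T(M'^T+M)(Q_hu)=0$. The tensors $K_hu\otimes Q_hu$ form a basis (gp), so $M'^T=-M$, and hence $MR=RM$. This is a trivial solution.

Rank is lower semicontinuous. So for all sufficiently small $g>0$, the tests also leave only trivial solutions.

**Step 6: There are enough contexts.** No context may serve two purposes, so we count them by type.

*Inside $T_2$.* These contexts serve $\mu_J$ in Step 3. They supply $q\lfloor(q-1)/2\rfloor\ge d(d+1)/2$ disjoint pairs of contexts with a common last token.

*Inside $T_1$.* These contexts serve $\mu_{J-1}$ in Step 4, and each is used at most once.

*Between $T_1$ and $T_2$.* Cut $T_1$ into sets of size $d+1$, and $T_2$ into sets of size $k+1$. By (4), the number of pairs of such sets is at least $q^2/(16dk)\ge L/k$. So each group in Step 5 gets its own pair.

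*The contexts $(o,t)$ and $(t,o)$.* For each kind of request, hand out the $2q$ live tokens in cyclic order. Step 3 makes at most $L(\lceil m/d\rceil+1)$ requests for $d$ tokens. That is at most $3Lm$ tokens in total, each with at most four contexts $(o,t)$. Step 5 requests at most $Lk+k^2\le Lm/2+2q$ tokens, with one context each. Step 4 uses at most one more context $(o,t)$ per token. So the number of copies of $(o,t)$ needed is at most
$$4\Big(\frac{3Lm}{2q}+1\Big)+\Big(\frac{Lm}{4q}+2\Big)+1\le\frac{25}{64}q+7\le q,$$
since $q^2\ge16Lm$ and $q\ge12$. Step 4 needs at most $3\lceil Ld/(2q)\rceil\le q$ copies of $(t,o)$. ∎

### A.4 Two Free Tokens

**Lemma A.4.** *Let $\theta,\theta'$ be generic. Run $\theta$ on $(x_1,x_2)$ near $(E_t,E_{t'})$, and run $\theta'$ on $(\phi_1(x_1),\phi_2(x_2))$ near $(E'_t,E'_{t'})$. Suppose $u_J'=G_Ju_J$ identically, for a constant invertible matrix $G_J$. Then the sublayer weights, and the embeddings of $t$ and $t'$, are related as in Example 4.1, with this $G_J$.*

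*Proof.* We use the fields of Lemma A.2 for these two runs. The exponents of sublayer $j$ of both runs generate a lattice in $S_j/S_{j-1}$. Let $\xi_1,\dots,\xi_r$ be the exponentials of representatives of a basis of this lattice. They are algebraically independent over $\mathbb K=\mathbb K_{j-1}$.

Each $\tau_\nu=e^{f_\nu}$, and each $\tau_\nu'=e^{f'_\nu}$, is a Laurent monomial in $\xi$ with a coefficient in $\mathbb K$. Within each run, the multidegrees of these monomials are linearly independent. Both $y_j$ and $y_j'$ have entries in $\mathbb F_j=\mathbb K(\xi)$.

**Step 1: A claim about squares.** *Suppose that $j$ is even or that the model is post-norm. If $\kappa$ is a real quadratic form and $1+\kappa(y_j)$ is a square in $\mathbb F_j$, then $\kappa=0$.*

Put $P(g)=1+\kappa(\alpha+\sum g_\nu\beta_\nu)\in\mathbb K[g]$. By (G1) and (G2), $\alpha$ ranges over an open set, so $P(0)\ne0$.

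For some $n$, the field $\mathbb F_j$ embeds in a purely transcendental extension of $\overline{\mathbb K}(\tau^{1/n})$. Hence $\sqrt P\in\overline{\mathbb K}(\tau^{1/n})$. The Galois group over $\overline{\mathbb K}(\tau)$ acts on $\sqrt P$ by signs. Therefore $P\prod_{\nu\in\mathcal I}\tau_\nu$ is a square in $\overline{\mathbb K}(\tau)=\overline{\mathbb K}(g)$ for some set $\mathcal I$. Since $\tau_\nu=g_\nu/(1-g_\nu)$ and no $g_\nu$ divides $P$, the set $\mathcal I$ is empty.

So $P$ is the square of an affine polynomial. Its discriminant along each line through $0$ vanishes:
$$(1+\kappa(\alpha))\,\kappa(\beta)=\kappa(\alpha,\beta)^2\qquad\text{for all }\beta\in\operatorname{span}_{\mathbb K}(\beta_\nu).$$
For even $j$, we may take $\beta$ to be any constant vector. For odd $j$ in post-norm, take $\beta=D(e-u)$, so that $(\alpha,\beta)$ ranges over an open set. In both cases the equation holds as a polynomial identity in $(\alpha,\beta)$. Setting $\alpha=0$ proves the claim.

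We now descend from $j=J$. Assume $u_j'=Gu_j$, where $G=G_j$ is constant and invertible. In pre-norm with $j<J$, assume also that $G$ is orthogonal.

**Step 2: Removing the norm.** We have $y_j'=\lambda Gy_j$, where $\lambda\in\mathbb F_j$ is positive at real points and
$$\lambda^{-2}=1+(|y_j|^2-|Gy_j|^2)/\epsilon .$$
By Step 1 or by assumption, $G$ is orthogonal. Hence $\lambda=1$ and $y_j'=Gy_j$.

**Step 3: Matching the gates.** Work in the unique factorization domain $\overline{\mathbb K}[\xi^{\pm1}]$. We have $1-g_\nu=1/(1+\tau_\nu)$. Up to a unit, $1+\tau_\nu$ is a product of distinct irreducibles of the form $\xi^{\mathbf n}-c$. Here $\mathbf n$ is a primitive vector on the line spanned by the multidegree of $\tau_\nu$. Within one run, these lines are distinct.

All $\beta_\nu$ are nonzero, so the least common denominator of the entries of $y_j$ is $\prod_\nu(1+\tau_\nu)$. The same holds for $y_j'$, and the two products agree up to a unit. Sort their factors by line. After permuting the heads or neurons of $\theta'$, each $1+\tau_\nu'$ is a unit times $1+\tau_\nu$. Units are monomials, so $\tau_\nu'=\tau_\nu^{\pm1}$.

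Let $\mathcal I$ be the set of indices with the minus sign. For these, $g_\nu'=1-g_\nu$. Comparing coefficients in (1) gives
$$f_\nu'=\pm f_\nu,\qquad\beta_\nu'=\pm G\beta_\nu,\qquad\alpha'=G\Big(\alpha+\sum_{\nu\in\mathcal I}\beta_\nu\Big).\tag{7}$$

Below, we drop the index $j-1$ from the states. The skip term $z_j$ is an odd function $z(u)$, equal to $\Gamma_ju$ or to $N^{-1}(u)=\sqrt\epsilon\,u/\sqrt{1-|u|^2}$.

**Step 4: Feedforward sublayers.** The equations $a_l'\cdot u'=\pm a_l\cdot u$ give $u'=G_{j-1}u$ for a constant matrix $G_{j-1}$. It is invertible by (G2). The last equation of (7) becomes
$$z'(G_{j-1}u)-Gz(u)=G\sum_{l\in\mathcal I}(a_l\cdot u)(b_l\cdot u)c_l .$$
By analyticity, this holds on the symmetric convex set where $|u|<1$ and $|G_{j-1}u|<1$. The left side is odd and the right side is even, so both vanish. By (G4), $\mathcal I$ is empty.

The other equations of (7) now give $G_{j-1}^Ta_l'=a_l$ and $(b_l'\cdot G_{j-1}u)c_l'=(b_l\cdot u)Gc_l$. These are the required relations.

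**Step 5: Attention sublayers.** Summing the equations $\beta_h'=\pm G\beta_h$ gives $e'-u'=G_{j-1}(e-u)$, where $G_{j-1}=D'^{-1}G\sum_h\pm D_h$ is invertible. Thus
$$\psi:=u'-G_{j-1}u=e'-G_{j-1}e$$
depends on $x_1$ alone. We show that $\psi=0$.

Let $j\ge3$. The entries of $\psi$ lie in $\mathbb F_{j-1}$. By Step 1, $\rho=\sqrt{\epsilon+|y_{j-1}|^2}$ does not. Let $\rho'$ be its primed counterpart. Some automorphism of $\mathbb F_{j-1}(\rho,\rho')$ over $\mathbb F_{j-1}$ negates $\rho$, and it yields $\psi=\pm u'+G_{j-1}u$. The plus sign would force $u=0$. The minus sign gives $\psi=0$.

Let $j=1$. Then $\psi$ also depends on $x_2$ alone, so it is constant. The equation $f_h'=\pm f_h$ is then a polynomial identity in $(e,u)$. At $u=0$, its terms linear in $e$ give $K_h'^TRQ_h'\psi=0$ for every $h$. By (G1), $\psi=0$.

In the last equation of (7), only the term $\sum_{h\in\mathcal I}D_he$ now depends on $e$. It must vanish, so $\mathcal I$ is empty. It follows that $D_h'G_{j-1}=GD_h$ and $z_j'=Gz_j$. The first of these equations compares two factorizations of rank $k$, and so it provides $P_h$.

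The bilinear part of $f_h'=f_h$ likewise gives $Q_h'G_{j-1}=MQ_h$ and $K_h'G_{j-1}=M'K_h$, with $M'^TRM=R$. The quadratic part gives $(K_hu)^T(M'^TM-I)(Q_hu)=0$ for all $u$. By (G1), $M'=M^{-T}$. Hence $M$ commutes with $R$.

**Step 6: Continuing the descent.** In both cases we found $u_{j-1}'=G_{j-1}u_{j-1}$ and $z_j'=G_jz_j$. In pre-norm, this gives $G_{j-1}=G_j$. In post-norm, it gives $\Gamma_j'G_{j-1}=G_j\Gamma_j$. So the induction continues.

Step 2 shows that $G_J,\dots,G_1$ are orthogonal, and $G_0=G_1$. At the bottom we have $e_0'=G_0e_0$ and $u_0'=G_0u_0$. This is the statement about the embeddings. ∎

### A.5 Reduction to Generic Students

**Lemma A.5.** *Let $\Phi:\mathbb R^p\to\mathbb R^n$ be analytic, with maximal rank $r\ge1$. Let $\Theta_0\subset\mathbb R^p$ have full measure. For almost every $\theta$, each $\theta'$ with $\Phi(\theta')=\Phi(\theta)$ has the following properties.*

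1. *The rank of $\Phi$ at $\theta'$ is $r$.*
2. *Small neighborhoods of $\theta$ and $\theta'$ are mapped onto the same germ of an $r$-dimensional manifold.*
3. *The point $\theta'$ is a limit of points of $\Theta_0$ in the same fiber.*

*Proof.* By the constant rank theorem, the open set where the rank is $r$ has a countable base of product neighborhoods. On each of them, $\Phi$ is the projection onto an embedded analytic $r$-manifold $Y_i$. The following subsets of $\mathbb R^n$ have $r$-dimensional measure zero.

- The values taken at points of smaller rank. This is Sard's theorem.
- The points of $Y_i\cap Y_{i'}$ at which the two germs differ. Near such a point, the intersection is a proper analytic subset of $Y_i$.
- The points of $Y_i$ whose fiber in the $i$-th neighborhood meets the complement of $\Theta_0$ in positive measure. This is Fubini's theorem.

The preimage of their union is null, again by Fubini's theorem. Every $\theta$ outside this preimage has the stated properties. ∎

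### A.6 Proof of the Theorem

*Proof of Theorem 4.2.* **(a)** Let $\Phi(\theta)$ list the vectors $Uu_J$ over all short contexts. It carries the same information as the next token distributions on these contexts. Let $\Theta_0$ be the set of generic parameters that satisfy Lemma A.3 for every choice of two removed tokens. Take $\theta\in\Theta_0$ as in Lemma A.5.

First let $\theta'\in\Theta_0$ satisfy $\Phi(\theta')=\Phi(\theta)$. Fix distinct tokens $t,t'$. Let $\theta(x)$ be $\theta$ with their embeddings replaced by $x=(x_1,x_2)$. By Lemma A.5, there is a local analytic family $\theta'(x)$ through $\theta'$ with $\Phi(\theta'(x))=\Phi(\theta(x))$.

Let $\Phi^-$ be the part of $\Phi$ that avoids $t$ and $t'$. We view it as a function of all parameters except their two embeddings. It is constant along $\theta'(x)$.

A vector in the kernel of its Jacobian at $\theta'$ satisfies (3) with $X=-U'^+\delta U'$, where $U'^+$ is a left inverse of $U'$. It also satisfies $\delta U'=-U'X$, because the final states span $\mathbb R^d$. By Lemma A.3, the kernel is the tangent space of the $\mathcal G$-orbit. Nearby orbits have the same dimension and lie in fibers, so the rank is locally constant. The orbit map is therefore a local diffeomorphism from $\mathcal G$ onto the fiber of $\Phi^-$.

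Apply to $\theta'(x)$ a suitable analytic family of elements of $\mathcal G$, equal to the identity at the base point. We may then assume that only the two embeddings $x_1',x_2'$ of $t,t'$ vary.

Put $G_J=U'^+U$. Then $u_J'=G_Ju_J$ on all short contexts along the family, and $G_J$ is invertible by (G1). The one-token contexts and (G2) give $x_i'=\phi_i(x_i)$ for local analytic diffeomorphisms $\phi_i$. So Lemma A.4 applies to the context $(t,t')$.

The resulting matrices $G_j$ are determined by $G_J$ and, in post-norm, by the $\Gamma_j$ and $\Gamma_j'$. They do not depend on the pair $t,t'$. Varying the pair gives $E_t'=G_0E_t$ for every token. Also $U'G_J=U$, since the final states span. Hence $\theta'$ is equivalent to $\theta$.

By Lemma A.5, any other point of the fiber is a limit of parameters equivalent to $\theta$. Along such a sequence, the $G_j$ and the permutations range over compact sets. By (G1), the $M_h,P_h,\lambda_l$ and their inverses stay bounded. Passing to a subsequence shows that the limit is equivalent to $\theta$.

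**(b)** On any ball of parameters, the logits are Lipschitz in the parameters, with a constant that does not depend on the context. This follows by induction on the sublayers. All states are bounded, $\|\nabla N\|\le\epsilon^{-1/2}$, and the powers of $R$ are orthogonal. An attention average with weights $\pi_i$, scores $\ell_i$ and values $w_i$ has variation
$$\sum_i\pi_i\,\delta w_i+\sum_i\pi_i\Big(\delta\ell_i-\sum_{i'}\pi_{i'}\delta\ell_{i'}\Big)w_i .$$
Its norm is at most $\max|\delta w_i|+2\max|\delta\ell_i|\max|w_i|$, whatever the number of positions.

Let $\mathcal F$ be the fiber of $\Phi$ through $\theta$. By Lemma A.5, $\Phi$ has constant rank near each point of $\mathcal F$. So each such point has a neighborhood on which
$$\operatorname{dist}(\theta',\mathcal F)\le C_1|\Phi(\theta')-\Phi(\theta)|.$$
By (a), all points of $\mathcal F$ agree with $\theta$ on every context. On a bounded neighborhood of this kind, the Lipschitz bound therefore gives
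$$\sup_{\mathbf t}\mathrm{TVD}(\mathbf t;\theta,\theta')\le C_2|\Phi(\theta')-\Phi(\theta)|.$$

Finitely many of these neighborhoods cover $\mathcal F\cap\Theta$. On the rest of $\Theta$, the quantity $|\Phi(\theta')-\Phi(\theta)|$ is bounded below, while TVD is at most $1$. So the inequality holds on all of $\Theta$, with a larger constant.

Finally, the entries of $\Phi$ are logarithms of ratios of probabilities, and these probabilities are bounded below on $\Theta\cup\{\theta\}$. Hence $|\Phi(\theta')-\Phi(\theta)|$ is at most a constant times the largest TVD on a short context.

**(c)** We first find parameters at which the final states, taken over all contexts, have derivative of rank $Lmd$ with respect to the vectors $c_l$.

Take all $c_l=0$ and all $\Gamma_j=I$. In sublayer 1, take $Q=0$ and $D=I$. In the other attention sublayers, take $O=0$. Let $t,t'$ have distinct embeddings, and consider contexts made of these two tokens that end in $t'$. At the last position,
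$$y_1=z_1+x\,u_0(t)+(1-x)\,u_0(t'),$$
where the frequency $x$ of $t$ can be any rational number in $[0,1)$. Each $u_j$ with $j\ge1$ is a nonconstant algebraic function of $x$.

Choose a vector $a$ such that all the functions $a\cdot u_j$ with $j\ge1$ are nonconstant. In every neuron, put $b_l=a$ and let $a_l$ be a multiple of $a$. Choose these multiples one at a time, avoiding countably many values, so that the $Lm$ exponents $f_\nu(x)$ are $\mathbb Q$-independent modulo constants. By Ax's theorem, the gates $\sigma(f_\nu)$ are algebraically independent over the algebraic functions of $x$.

The derivative of $u_J$ in a direction $(\delta c_\nu)$ is $\sum_\nu\sigma(f_\nu)B_\nu(x)\,\delta c_\nu$. Here each $B_\nu$ is a matrix of algebraic functions whose determinant is not identically zero. If this sum vanishes for all rational $x\in[0,1)$, it vanishes identically, and then every $\delta c_\nu$ is zero.

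So some finite set of contexts has final states whose derivative has rank at least $Lmd$. By analyticity, this rank bound holds at almost every $\theta$.

Now hold $U$ fixed. It is injective for almost every $\theta$. Let $\Psi$ list the final states on the $v+v^2$ contexts of length at most two. Its rank is at most $d(v+v^2)<Lmd$, and is locally constant at almost every $\theta$. The fiber of $\Psi$ through such a $\theta$ is locally a manifold. Comparing ranks shows that some tangent direction of this manifold changes the final state on a longer context. Moving along the fiber in that direction gives the required students. ∎
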